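# Epinets That Erase Their Own Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

An epinet expresses uncertainty by training a small network to cancel a fixed prior network on the data. In linear-Gaussian regression this recovers the posterior. We show that the guarantee fails when both networks are ReLU MLPs applied to the input concatenated with the epistemic index. For one hidden layer, a generic prior and any learnable network at least as wide, we find the least-norm exact fit in closed form. It has no uncertainty anywhere on the affine hull of the training inputs. At any depth, *every* exact fit has this defect if the prior is nondegenerate and the two first layers have equal width, at most the index dimension. With a frozen base network that fits the data, we obtain problems generated by the epinet's own prior on which no weight-decay schedule brings the joint predictions of global minimizers to those of Bayes. When the prior is linear in the index, by contrast, least-norm exact fits never understate the noise-free posterior variance.

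## 1 Introduction

Suppose a drug does nothing below an unknown threshold dose $z_2$, and above it has an effect of unknown slope $z_1$. The response at dose $t$ is $z_1(t-z_2)_+$, with $z$ standard Gaussian. Many trials at doses $0$ and $1$ show no effect. A Bayesian infers that the threshold exceeds $1$, and still has no idea whether a large dose helps or harms.

Now give the problem to an epinet (Osband et al., 2023a), with the correct model $z_1(t-z_2)_+$ as its prior network. Training asks a learnable network to cancel this prior at both doses, *for every value of* $z$. The first dose reveals a hinge at $z_2=0$ and the second a hinge at $z_2=1$. The cheapest one-hidden-layer network with these hinges is the single unit $-z_1(t-z_2)_+$. It cancels the prior at every dose, so the epinet reports that it has nothing left to learn.

Osband et al. (2023a, Theorem 4) prove that a linear epinet, trained to a global minimum, recovers the linear-Gaussian posterior as the index dimension grows. For nonlinear problems they propose the architecture $\mathtt{mlp}([x,z])^\top z$, and suggest a prior network of the same form. It is natural to hope that their theorem extends to this architecture, given enough width and a large enough index.

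It does not. **With one hidden layer, a generic prior and $d-1$ features, the least-norm exact fit at $d$ affinely independent inputs leaves the epinet with no uncertainty at any input.** This holds for every prior width, every learnable width at least as large, and every index dimension of at least two. We give an example where the epinet becomes certain at $2^{d-1}$ inputs while their average posterior variance stays above an absolute constant.

Like the linear-Gaussian theorem, our results concern fixed features, exact expectations over the index, and global minimizers or exact fits. They do not describe SGD stopped early.

## 2 Related work

Randomized prior functions give exact posterior samples in linear-Gaussian models (Osband et al., 2018), and related constructions do so for infinitely wide networks in the kernel regime (He et al., 2020; Zanger et al., 2026). Ciosek et al. (2020) show that fitting prior networks one at a time gives conservative uncertainty, whatever the fitting procedure. We show that this protection can be lost entirely when one network fits all indices together. Section 6 uses their argument.

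The closest negative result is due to Foong et al. (2020). For one hidden layer, they bound the variance of mean-field and dropout networks on segments *between* inputs of low variance. They also show that a second hidden layer removes the obstruction. Our results concern a different family and a different mechanism. They extend beyond the convex hull of the data, and one holds at every depth. Diaz-Bone et al. (2026) observe overconfidence between data clusters in epistemic networks and in ensembles, and attribute it to nearly linear prior samples. The failure studied here occurs with a correct prior, under which the posterior stays uncertain.

Our proofs draw on teacher–student analysis. The reduction of weight decay to a sum of unit norms is from Neyshabur et al. (2015), and identifying units by their hinges is standard (Rolnick and Kording, 2020; Tian, 2020). Akiyama and Suzuki (2021) and Wang et al. (2022) show that regularized students recover teachers under orthogonality or isometry conditions. Here the student sees the teacher only on finitely many parallel slices $\{x_i\}\times\mathbb R^{D_Z}$, and Theorem 1 needs no such condition.

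## 3 The MLP epinet

### 3.1 Architecture

An *input* is a feature vector $x\in\mathbb R^d$ with first coordinate $1$, which accounts for hidden biases. The index is $z\sim N(0,I_{D_Z})$. The model outputs a regression value or a binary logit,
$$f(x,z)=\mu_\zeta(x)+\sigma_\eta(x,z),\qquad \sigma_\eta=\sigma^L_\eta+\sigma^P .$$
With one hidden layer, the prior and learnable networks are
$$\sigma^P(x,z)=\sum_{h=1}^H (v_h^\top z)(w_h^\top x+u_h^\top z)_+,\qquad
\sigma^L_\eta(x,z)=b^\top z+\sum_{j=1}^m (a_j^\top z)(w_j'^\top x+u_j'^\top z)_+ . \tag{1}$$
The prior has zero output bias, as under standard initialization. We call it *generic* if all $v_h$ and $u_h$ are nonzero and no two $u_h$ are parallel. When $D_Z\ge2$, weights drawn from a density are generic almost surely.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_2$ for the Gaussian $L^2$ norm, and $\mathrm{sd}_\eta(x)$ for the standard deviation of $\sigma_\eta(x,z)$ over $z$.

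Let $x_1,\dots,x_k$ be the distinct training inputs and $\Pi$ the orthogonal projection onto their span. The inputs with $\Pi x=x$ form their *affine hull*. We say that $\eta$ *fits* if $\mathrm{sd}_\eta(x_i)=0$ for all $i$. Since $\sigma_\eta$ is continuous and vanishes at $z=0$, this means $\sigma_\eta(x_i,\cdot)\equiv0$. The posterior variance at $x_i$ likewise tends to zero as labels accumulate there.

### 3.2 Training loss

We observe $R$ labels at each $x_i$, so there are $N=kR$ examples. Training minimizes
$$\frac1N\sum_{i,r}\mathbb E_z\,\ell\big(f(x_i,z),y_{ir}\big)+\lambda\big(|\zeta|^2+|\eta|^2\big),\qquad\lambda>0. \tag{2}$$
The *Gaussian bootstrap* replaces $\ell$ by $(f-y_{ir}-\nu c_{ir}^\top z)^2$, where $\nu>0$ and the $c_{ir}$ are independent uniform unit vectors.

We call the base network *frozen and fitted* if $\zeta$ is held fixed and each $\mu_\zeta(x_i)$ minimizes $\sum_r\ell(\cdot,y_{ir})$. For the bootstrap, this means that $\mu_\zeta(x_i)$ is the label mean $\bar y_i$. Its values at other inputs are arbitrary.

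## 4 Collapse of uncertainty

### 4.1 One hidden layer

Our main result identifies the function selected by weight decay. Let $B=\sum_h|v_h|\,|(\Pi w_h,u_h)|$.

**Theorem 1.** *Let the prior in (1) be generic and $m\ge H$. The least value of $|\eta|^2$ among parameters that fit is $2B$. Every fit attaining it satisfies*
$$\sigma_\eta(x,z)=\sigma^P(x,z)-\sigma^P(\Pi x,z)\qquad\text{for all }x,z. \tag{3}$$
*In particular, $\mathrm{sd}_\eta$ vanishes on the affine hull of the training inputs.*

However rich its prior, the epinet is certain wherever a noise-free *linear* model would be. The hinge of unit $h$ on slice $i$ reveals $w_h^\top x_i$. Training therefore solves $H$ separate linear systems, and each input supplies one equation to all of them.

The next result connects (3) to training. Both results are proved in Appendix A.

**Corollary 1.** *In the setting of Theorem 1, let $\eta_R$ be the epinet parameters of a global minimizer of (2) with weight decay $\lambda_R>0$. In each case below, $\sigma_{\eta_R}(x,\cdot)$ converges in $L^2$ to (3) for every $x$ as $R\to\infty$.*

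*(a) The base is frozen and fitted, there is no bootstrap, and $\mathrm{sd}_{\eta_R}(x_i)\to0$ for all $i$. The loss $\ell$ and the schedule $\lambda_R$ are arbitrary.*

*(b) Base and epinet are trained jointly with the Gaussian bootstrap, $\lambda_R\to0$, the label means converge, the $x_i$ are linearly independent, and $m\ge H+k$. The function $\Gamma(y)=\inf\{|\zeta|^2:\mu_\zeta(x_i)=y_i\ \forall i\}$ is finite and continuous, as it is for a linear base. Convergence is then almost sure.*

Part (b) covers the training procedure of the linear-Gaussian theorem, where $\lambda\propto1/N$.

### 4.2 Any depth

A deep ReLU prior has the form $\sigma^P(x,z)=z^\top G(Wx+Uz)$. Here $U\in\mathbb R^{H\times D_Z}$, and $G$ is a coordinatewise ReLU followed by a continuous piecewise affine map. We call the prior *nondegenerate* if $U$ has rank $H$ and $G$ depends on each of its $H$ coordinates. The rank condition needs $D_Z\ge H$, which is the large-index regime of the linear-Gaussian theorem.

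**Theorem 2.** *Let the prior be nondegenerate. Let the learnable network be $\mathtt{mlp}_\eta([x,z])^\top z$, for a ReLU MLP with $H$ units in its first layer and arbitrary later layers. Every $\eta$ that fits has $\mathrm{sd}_\eta=0$ on the affine hull of the training inputs.*

The proof is in Appendix B. No norm or loss appears in this statement, so a different optimizer or regularizer cannot find a better exact fit.

### 4.3 How much data does it take?

These statements would matter little if they required exponential precision. For orthogonal designs, polynomial precision is enough. Let $\mathcal X=\{1\}\times\{\pm1\}^{d-1}$, and let $x_1,\dots,x_d\in\mathcal X$ be the rows of a Hadamard matrix. Throughout, $C$ and $c$ denote positive absolute constants.

**Theorem 3.** *For these training inputs, suppose the prior in (1) has orthonormal $u_h$, nonzero $v_h\perp u_h$, and $|w_h^\top x_i|\le1$. Let $0<\delta\le1$. If $|\eta|^2\le2(1+\delta)B$ and $\mathrm{sd}_\eta(x_i)\le\delta B$ for all $i$, then*
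$$\max_{x\in\mathcal X}\mathrm{sd}_\eta(x)\le C\,d^{5/2}H^2\delta^{1/6}B .$$

The bound depends on neither $m$ nor $D_Z$. We prove it in Appendix C, without optimizing exponents.

**The Hadamard example.** Take $d$ a sufficiently large power of two, any $H$, and $D_Z\ge2H$. Let the $2H$ vectors $u_h,\sqrt H v_h$ be orthonormal. Set $w_h=d^{-1}\sum_i\epsilon_{hi}x_i$, with signs such that $\|w_h\|_\infty\le d^{-1/4}$. Most sign vectors have this property, by Hoeffding's inequality. The true function is drawn from the epinet's own prior: $g_*=\sigma^P(\cdot,z_*)$ with $z_*\sim N(0,I)$.

**Corollary 2.** *In the Hadamard example, let labels have standard Gaussian noise and let the base be frozen and fitted. Use the Gaussian bootstrap with $\nu=1$, $\lambda=1/N$, $m\ge H+d$ and $R\ge Cd$. With probability at least $0.99$ over the bootstrap vectors, every global minimizer satisfies*
$$\max_{x\in\mathcal X}\mathrm{sd}_\eta(x)\le C(dH)^3R^{-1/12}.$$
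*The expected posterior variance of $g_*(x)$, averaged over $x\in\mathcal X$, is at least $1/2400$ for every $R$.*

So at a fixed, polynomial sample size, sending $D_Z\to\infty$ does not recover the posterior.

## 5 Joint predictions

Could a larger weight decay keep the prior alive? It can, but only by keeping uncertainty at inputs where the data have resolved it. We state this for binary classification, in terms of joint log loss. Appendix D gives the formal version.

**Theorem 4.** [informal] *Take the networks of Theorem 1, or those of Theorem 2 with identical architectures. Generate labels from the epinet's own prior and use a frozen and fitted base. Under any weight-decay schedule, suppose the global minimizers' predictions of $\tau\ge2$ labels approach Bayes at each training input as $R\to\infty$. Then at each $x$ in the affine hull, their expected excess joint log loss is asymptotically at least*
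$$2\tau V(x)-\ln(\tau+1),$$
*where $V(x)$ is the expected limiting posterior variance of the class probability at $x$.*

Lemma 4 shows that $V(x)>0$ almost surely at any given unseen input, for one-hidden-layer priors drawn from a density with $H>k$ and $D_Z\ge2H$. In the Hadamard example, $V$ averages at least $c$ over $\mathcal X$.

For comparison, an agent that ignores the data and puts a uniform prior on the class probability has excess loss at most $\ln(\tau+1)$. For large $\tau$, that agent beats the trained epinet wherever $V(x)>0$. Marginalization cannot increase KL divergence, so the lower bound also holds for any batch containing $\tau$ copies of $x$, including dyadic batches.

## 6 Which priors are safe?

An ensemble particle sees $k$ values of its own prior function. The learnable part of an epinet sees $k$ entire functions of $z$. When the prior is linear in $z$, the least-norm fit cannot exploit the difference.

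**Theorem 5.** *Let $\sigma^P(x,z)=\psi(x)^\top z$ for any function $\psi$. Let the learnable network be $\mathtt{mlp}_\eta([x,z])^\top z$, of any depth and width. If $\eta$ has least norm among parameters that fit, then for every $x$,*
$$\mathrm{sd}_\eta(x)^2\ \ge\ \mathrm{Var}\big(\sigma^P(x,z)\,\big|\,\sigma^P(x_1,z),\dots,\sigma^P(x_k,z)\big).$$

The proof is in Appendix E. The prior in (1) falls under Theorem 5 when all $u_h=0$, and under Theorem 1 when they are generic, however small.

The Neural Testbed prior of Osband et al. (2023a) is linear in the index. Their ImageNet prior adds a concatenation MLP to an index-linear term, and our theorems do not cover such sums.

## 7 Conclusion

The linear-Gaussian guarantee for epinets does not extend to the concatenation MLP. With one hidden layer, width and index dimension do not help, because the least-norm fit reconstructs a generic prior from its slices. With a nondegenerate prior and matched first layers, depth does not help either. What survives for nonlinear functions of the input is a one-sided guarantee for priors that are linear in the index. How quickly SGD approaches the collapsed solution remains open.

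## Appendix A. One hidden layer

**Proof of Theorem 1.** The network $-\sigma^P(\Pi x,z)$ fits. Rescale each of its units so that the incoming and outgoing weights have equal norm. The resulting parameters $\eta_*$ satisfy $|\eta_*|^2=2B$.

Now let $\eta$ be any fit. Let $J_h$ be the set of learnable units with $u_j'=\rho_ju_h$ for some $\rho_j\ne0$. These sets are disjoint, by genericity. For $j\in J_h$, put $\omega_j=w_j'/\rho_j$ and $\tilde a_j=|\rho_j|a_j$. Since $(-t)_+=t_+-t$, unit $j$ computes
$$(\tilde a_j^\top z)\Big[(\omega_j^\top x+u_h^\top z)_+-\mathbf 1\{\rho_j<0\}\,(\omega_j^\top x+u_h^\top z)\Big]. \tag{4}$$

Fix $h$, $i$ and $t\in\mathbb R$. The function $\sigma_\eta(x_i,\cdot)$ is piecewise polynomial. Choose a point of the hyperplane $\{t+u_h^\top z=0\}$ that lies on no other hinge hyperplane. The polynomials on its two sides differ by $(\Delta_t^\top z)(t+u_h^\top z)$, where
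$$\Delta_t=\mathbf 1\{w_h^\top x_i=t\}\,v_h+\sum_{j\in J_h:\ \omega_j^\top x_i=t}\tilde a_j .$$
Both polynomials are zero, so $\Delta_t=0$. Summing $\Delta_t$ and $t\Delta_t$ over the finitely many relevant $t$ gives
$$\sum_{j\in J_h}\tilde a_j=-v_h,\qquad \sum_{j\in J_h}(\omega_j^\top x_i)\,\tilde a_j=-(w_h^\top x_i)\,v_h .$$
Put $p_j=-\tilde a_j^\top v_h/|v_h|^2$. These identities hold for every $i$, so
$$\sum_{j\in J_h}p_j\,(\Pi\omega_j,u_h)=(\Pi w_h,u_h).$$
It follows that
$$|v_h|\,|(\Pi w_h,u_h)|\le\sum_{j\in J_h}|v_h||p_j|\,|(\Pi\omega_j,u_h)|\le\sum_{j\in J_h}|\tilde a_j|\,|(\omega_j,u_h)|\le\frac12\sum_{j\in J_h}\big(|a_j|^2+|(w_j',u_j')|^2\big).$$
Summing over $h$ gives $|\eta|^2\ge2B$.

Suppose equality holds. Then $b=0$ and all units outside $\bigcup_hJ_h$ vanish. For $j\in J_h$, equality in the third step gives $\tilde a_j\neq0$. Equality in the second gives $\tilde a_j=-p_jv_h$ and $\omega_j=\Pi\omega_j$. Equality in the first makes $p_j(\omega_j,u_h)$ a nonnegative multiple of $(\Pi w_h,u_h)$, so $\omega_j=\Pi w_h$.

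By (4), therefore,
$$\sigma_\eta(x,z)=\sigma^P(x,z)-\sigma^P(\Pi x,z)+z^\top Az+z^\top M\Pi x$$
for some matrices $A$ and $M$. At $x=x_i$ the last two terms sum to zero for all $z$. Comparing degrees gives $z^\top Az\equiv0$ and $M\Pi x_i=0$. Hence $M\Pi=0$, which proves (3). ∎

**Proof of Corollary 1.** The map $\eta\mapsto\sigma_\eta(x,\cdot)$ is continuous into $L^2$. So it suffices to show that $\mathrm{sd}_{\eta_R}(x_i)\to0$ and $\limsup|\eta_R|^2\le2B$. The sequence is then bounded, and Theorem 1 applies to each limit point.

(a) With a frozen and fitted base, $\eta_*$ attains the least possible data loss in (2). Every minimizer therefore has $|\eta_R|^2\le|\eta_*|^2=2B$.

(b) Let $\bar c_i$ be the average of the $c_{ir}$. Up to a constant independent of the parameters, the data loss is
$$\mathcal L=\frac1k\sum_i\big\|\mu_\zeta(x_i)+\sigma_\eta(x_i,z)-\bar y_i-\nu\bar c_i^\top z\big\|_2^2 .$$
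Choose vectors $x_i^*$ with $x_i^{*\top}x_l=\mathbf 1\{i=l\}$. Add to $\eta_*$ the $k$ units $(\nu\bar c_i^\top z)(x_i^{*\top}x)_+$. After rescaling, they add $2\beta$ to the squared norm, where $\beta=\nu\sum_i|\bar c_i||x_i^*|$. Together with a base that interpolates $\bar y$, they give $\mathcal L=0$. A minimizer therefore satisfies
$$\mathcal L+\lambda_R\big(|\zeta_R|^2+|\eta_R|^2\big)\le\lambda_R\big(\Gamma(\bar y)+2B+2\beta\big). \tag{5}$$

Almost surely $\bar c_i\to0$. Then $\eta_R$ is bounded and $\mathcal L\to0$, so $\mathrm{sd}_{\eta_R}(x_i)\to0$. Every limit point fits, so $\sigma_{\eta_R}(x_i,\cdot)\to0$ in $L^2$, and hence $\mu_{\zeta_R}(x_i)-\bar y_i\to0$. Continuity of $\Gamma$ gives $|\zeta_R|^2\ge\Gamma(\bar y)-o(1)$. Now (5) yields $\limsup|\eta_R|^2\le2B$. ∎

## Appendix B. Any depth

For a continuous piecewise affine map $g$, let $S(g)$ be the set of points with no neighborhood on which $g$ is affine. Take a finite hyperplane arrangement on whose cells $g$ is affine. Then $S(g)$ is the union of the closed facets across which the affine piece changes, because the cells around any point are connected through facets containing that point. Across such a facet, $g$ changes by $l(\cdot)a$, where $a\ne0$ and $l$ is a nonzero affine function vanishing on the facet.

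**Lemma 1.** *(a) If $z^\top g(z)+z^\top g'(z)\equiv0$, then $S(g)=S(g')$. (b) For a nondegenerate prior, $S(G)+e=S(G)$ implies $e=0$.*

*Proof.* (a) Across a facet of $S(g)$, the function $z^\top g(z)$ changes by the nonzero polynomial $l(z)\,a^\top z$. So $S(g)$ is exactly the set where $z^\top g(z)$ is not locally a polynomial. The same holds for $g'$.

(b) Translation by $e$ permutes the finitely many hyperplanes spanned by facets of $S(G)$, so each of them is parallel to $e$. The derivative of $G$ along $e$ therefore jumps across no facet, and is constant. It is zero, because $G$ is constant on the negative orthant.

Suppose $e_h\ne0$, and take two points that differ only in coordinate $h$. Translate both by a multiple of $e$ that makes both $h$-th coordinates negative. This does not change their values under $G$, and the ReLU now makes those values equal. So $G$ does not depend on coordinate $h$, a contradiction. ∎

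**Proof of Theorem 2.** Write $\sigma_\eta^L(x,z)=z^\top G'(W'x+U'z)$. Since $U$ is onto, the map $z\mapsto G(Wx_i+Uz)$ has singular set $\{z:Wx_i+Uz\in S(G)\}$. By Lemma 1(a), this is also the singular set of $z\mapsto G'(W'x_i+U'z)$, so it is invariant under translation by $\ker U'$.

Lemma 1(b) now gives $\ker U'\subseteq\ker U$. Since $U'$ has $H$ rows, $U'=MU$ for an invertible $M$. Replacing $(G',W')$ by $(G'\circ M,M^{-1}W')$, we may assume $U'=U$.

Equality of the singular sets becomes $S(G')=S(G)+(W'-W)x_i$ for each $i$. By Lemma 1(b), the vector $e=(W'-W)x_i$ does not depend on $i$. Hence $(W'-W)x=e$ throughout the affine hull, and there
$$\sigma_\eta(x,z)=z^\top K(Wx+Uz),\qquad K(s)=G(s)+G'(s+e).$$

Let $x=\sum_i\alpha_ix_i$ with $\sum_i\alpha_i=1$. Put $z_i=z+U^+W(x-x_i)$, where $UU^+=I$. Then $Wx_i+Uz_i=Wx+Uz$ and $\sum_i\alpha_iz_i=z$. Therefore
$$\sigma_\eta(x,z)=\sum_i\alpha_i\,\sigma_\eta(x_i,z_i)=0 .\qquad∎$$

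## Appendix C. A polynomial bound

We first record two facts about Gaussian variables.

**Lemma 2.** *Let $X,Y$ be jointly Gaussian with $\mathbb EX^2\le1$ and $\mathbb EY^2>\gamma^2$. If $0<\varepsilon\le\gamma/2$, then $\mathbb E[X^2\mathbf 1\{|Y|\le\varepsilon\}]\le C\varepsilon/\gamma$.*

*Proof.* Write $Y=\mu+\varsigma\xi$ with $\xi$ standard normal and $\varsigma\ge0$. If $\varsigma=0$, the event is empty. Otherwise it is an interval of length $2\varepsilon/\varsigma$ in $\xi$, on which $\varsigma(1+|\xi|)\ge\varsigma+|\mu|-\varepsilon\ge\gamma/2$. We have $\mathbb E[X^2\mid\xi]\le C(1+\xi^2)$. On the interval, $(1+\xi^2)e^{-\xi^2/2}\le C/(1+|\xi|)\le2C\varsigma/\gamma$. Integrating proves the claim. ∎

**Lemma 3.** *If $s\sim N(0,1)$, $|t|\le1$ and $q$ is a polynomial of degree at most two, then $\mathbb E[((\alpha+\alpha's)(t+s)_++q(s))^2]\ge c(\alpha^2+\alpha'^2)$.*

*Proof.* The functions $1,s,s^2,(t+s)_+,s(t+s)_+$ are linearly independent. Their Gram matrix is continuous in $t$, so its least eigenvalue has a positive minimum on $[-1,1]$. ∎

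**Proof of Theorem 3.** Write $\theta_h=(w_h,u_h)$, $\theta_j'=(w_j',u_j')$ and $t_{hi}=w_h^\top x_i$. Divide both networks by $B$, discard units with $\theta_j'=0$, and rescale the rest so that $|\theta_j'|=1$. Then
$$\sum_h|v_h||\theta_h|=1,\qquad\sum_j|a_j|\le1+\delta,\qquad\mathrm{sd}_\eta(x_i)\le\delta .$$
The vectors $x_i/\sqrt d$ are orthonormal, so for all $(w,u)$,
$$|(w,u)|^2=\frac1d\sum_i|(w^\top x_i,u)|^2. \tag{6}$$
In particular $1\le|\theta_h|^2\le2$.

Put $\gamma=\delta^{1/6}$ and $\rho_{jh}=u_j'^\top u_h$. Say that unit $j$ *matches* $(h,i)$ if
$$\big|(w_j'^\top x_i,u_j')-\rho_{jh}(t_{hi},u_h)\big|\le\gamma .$$
Call $j$ *good* if, for some $h$, it matches $(h,i)$ for every $i$. Let $M$ be the sum of $|a_j|$ over units that are not good. Steps 1 and 2 prove
$$M\le CdH\gamma. \tag{7}$$
Since $M\le2$, we may assume in those steps that $\gamma\le1/(2H)$.

*Step 1: every hinge of the prior must be matched.* Fix $(h,i)$ and write $z=y+su_h$ with $y\perp u_h$. Put $z_0=y-t_{hi}u_h$, $\varepsilon=\gamma^3\le\gamma/2$ and $\varphi(r)=(1-r^2)_+^3$. For a function $F$ of $z$, define
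$$(TF)(y)=\frac1\varepsilon\int_{-1}^1F(z_0+\varepsilon ru_h)\,\varphi''(r)\,dr .$$
This operator annihilates functions that are affine in $s$. The normal density is bounded below on $[-2,2]$, so Cauchy–Schwarz gives $\|TF\|_2\le C\varepsilon^{-3/2}\|F-\mathbb EF\|_2$. Thus $\|T\sigma_\eta(x_i,\cdot)\|_2\le C\gamma$.

The term $b^\top z$ and all prior units other than $h$ are affine in $s$. Prior unit $h$ is mapped to $v_h^\top y$, which has norm $|v_h|$.

For a learnable unit, put $Y_j=w_j'^\top x_i+u_j'^\top z_0$. As a function of $r$, the unit equals
$$(a_j^\top z_0+\varepsilon r\,a_j^\top u_h)\,(Y_j+\varepsilon\rho_{jh}r)_+ .$$
If $\rho_{jh}=0$, its image under $T$ is zero. Otherwise, two integrations by parts show that its image is
$$|\rho_{jh}|\,(a_j^\top z_0)\,\varphi\big(-Y_j/(\varepsilon\rho_{jh})\big),$$
up to an error of at most $5\varepsilon|a_j|$.

Since $|t_{hi}|\le1$, we have $\|a_j^\top z_0\|_2\le|a_j|$. The displayed term therefore has norm at most $|\rho_{jh}||a_j|$. If $j$ does not match $(h,i)$, then $\mathbb EY_j^2>\gamma^2$, and Lemma 2 bounds its norm by $C|a_j|\sqrt{\varepsilon/\gamma}=C|a_j|\gamma$. The triangle inequality gives
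$$|v_h|\le\sum_{j\text{ matches }(h,i)}|a_j||\rho_{jh}|+C\gamma. \tag{8}$$

*Step 2: matching only some slices wastes norm.* Let $\beta_{hi}=(1+t_{hi}^2)/(d|\theta_h|)$, so that $\sum_i\beta_{hi}=|\theta_h|$ by (6). Multiply (8) by $\beta_{hi}$ and sum over $h$ and $i$:
$$1\le\sum_j|a_j|\kappa_j+CH\gamma,\qquad\kappa_j=\sum_{(h,i)\text{ matched by }j}|\rho_{jh}|\beta_{hi}.$$

A match with $(h,i)$ forces $|\rho_{jh'}|\le\gamma$ for every $h'\neq h$. So if $j$ has matches with two different values of $h$, then $\kappa_j\le\sqrt2H\gamma\le3/4$.

Otherwise its matches are $\{h\}\times I$ for some $h$ and some set $I$, possibly empty. Put
$$\pi=\frac{\sum_{i\in I}(1+t_{hi}^2)}{d|\theta_h|^2},$$
so that $\kappa_j=|\rho_{jh}||\theta_h|\pi$. Minkowski's inequality over $i\in I$ and (6) give $|\rho_{jh}||\theta_h|\sqrt\pi\le1+\gamma$. Hence $\kappa_j\le(1+\gamma)\sqrt\pi$. If $I$ omits an index, then $\pi\le1-1/(2d)$.

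In all cases $\kappa_j\le1+\gamma$, and $\kappa_j\le(1+\gamma)(1-1/(4d))$ when $j$ is not good. Therefore
$$1\le(1+\gamma)\Big(1+\delta-\frac M{4d}\Big)+CH\gamma,$$
which proves (7).

*Step 3: what remains is nearly affine in $x$.* By (6), each good unit has $|\theta_j'-\rho_{jh}\theta_h|\le\gamma$ for some $h$. Replace its weights $\theta_j'$ by $\rho_{jh}\theta_h$, and delete the units that are not good. Call the resulting epinet $\tilde\sigma$.

For $x\in\mathcal X$ and any $a,\theta$, we have $\|(a^\top z)\,\theta^\top(x,z)\|_2\le C\sqrt d\,|a||\theta|$. With (7), this gives
$$\|\sigma_\eta(x,\cdot)-\tilde\sigma(x,\cdot)\|_2\le\omega:=Cd^{3/2}H\gamma\qquad(x\in\mathcal X).$$
As in (4), we can write
$$\tilde\sigma(x,z)=\sum_h(D_h^\top z)(w_h^\top x+u_h^\top z)_++Q(x,z),$$
where $Q$ is affine in $x$ and has degree at most two in $z$.

Fix $h$, set $x=x_1$, and condition on the component of $z$ orthogonal to $u_h$. Every term except the $h$-th is then a polynomial of degree at most two in $u_h^\top z$. Applying Lemma 3 and averaging gives
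$$c|D_h|^2\le\mathrm{Var}\,\tilde\sigma(x_1,z)\le(\delta+\omega)^2 .$$
So $|D_h|\le C\omega$, and $\|\sigma_\eta(x,\cdot)-Q(x,\cdot)\|_2\le C\sqrt d\,H\omega$ on $\mathcal X$. In particular, each $Q(x_i,\cdot)$ has standard deviation at most $C\sqrt d\,H\omega$.

Every $x\in\mathcal X$ equals $\sum_i\alpha_ix_i$ with $\sum_i\alpha_i=1$ and $\sum_i\alpha_i^2=1$, so $\sum_i|\alpha_i|\le\sqrt d$. Since $Q$ is affine in $x$, we obtain $\mathrm{sd}_\eta(x)\le CdH\omega$. This is the claimed bound. ∎

**Proof of Corollary 2.** The example satisfies the assumptions of Theorem 3 on the prior, with $B=\sqrt{2H}$. We have $\mathbb E\sum_i|\bar c_i|^2=d/R$, so with probability at least $0.99$,
$$\Big(\sum_i|\bar c_i|^2\Big)^{1/2}\le10\sqrt{d/R}.$$
Taking $x_i^*=x_i/d$, the same quantity bounds $\beta$ and each $|\bar c_i|$.

For a frozen and fitted base, (5) holds without the terms $|\zeta_R|^2$ and $\Gamma$. Hence
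$$|\eta|^2\le2(B+\beta),\qquad\mathrm{sd}_\eta(x_i)\le|\bar c_i|+\sqrt{2(B+\beta)/R}.$$
Apply Theorem 3 with $\delta=C\sqrt{d/R}$.

The labels depend on $z_*$ only through the values $g_*(x_i)$. The bound on posterior variance therefore follows from Lemma 4(b) below. ∎

## Appendix D. From collapse to joint log loss

Let $g_*=\sigma^P(\cdot,z_*)$ with $z_*\sim N(0,I)$. Labels at $x$ are Bernoulli with probability $p_*(x)=\mathrm{sigmoid}(g_*(x))$. Let $\mathcal G$ be the $\sigma$-field generated by $g_*(x_1),\dots,g_*(x_k)$, and put $V(x)=\mathbb E\,\mathrm{Var}(p_*(x)\mid\mathcal G)$.

**Lemma 4.** *(a) For the prior in (1), suppose $H>k$, the $2H$ vectors $u_h,v_h$ are linearly independent, and for each $h$ the numbers $w_h^\top x,w_h^\top x_1,\dots,w_h^\top x_k$ are distinct. Then $V(x)>0$.*

*(b) In the Hadamard example, the averages over $x\in\mathcal X$ of $\mathbb E\,\mathrm{Var}(g_*(x)\mid\mathcal G)$ and of $V(x)$ are at least $1/2400$ and $c$, respectively.*

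*Proof.* Further conditioning can only reduce an expected conditional variance. Write $s_h=u_h^\top z_*$.

(a) Put $x_0=x$. For each $h$, the functions $s\mapsto(w_h^\top x_i+s)_+$, $0\le i\le k$, have distinct hinges. So the vectors $((w_h^\top x_i+s)_+)_{i=0}^k$ span $\mathbb R^{k+1}$ as $s$ varies.

Choosing $s_1,\dots,s_{k+1}$ in turn, we can give the matrix $((w_h^\top x_i+s_h)_+)_{h,i}$ rank $k+1$. This persists on an open set, which has positive probability. Conditioned on $(s_h)$ in this set, $(g_*(x_i))_{i=0}^k$ is a nondegenerate Gaussian vector. Hence $V(x)>0$.

(b) Let $x$ be uniform on $\mathcal X$. Since $|w_h|=1$ and $\|w_h\|_\infty\le d^{-1/4}$, the Berry–Esseen theorem gives $\mathbb P(w_h^\top x\ge2)\ge1/50$ for large $d$.

Call unit $h$ *unobserved* if $w_h^\top x\ge2$ and $s_h\in[-3/2,-1]$. Such a unit is inactive at every training input and has activation at least $1/2$ at $x$. The fraction $A$ of unobserved units satisfies $\mathbb EA\ge\frac1{50}\cdot\frac1{12}$.

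Condition on $x$, on all $s_h$, and on $v_h^\top z_*$ for the remaining units. This determines every $g_*(x_i)$, and leaves $g_*(x)\sim N(M,S^2)$ with $S^2\ge A/4$. The first claim follows.

Since $A\le1$, we also have $\mathbb P(S^2\ge1/4800)\ge1/1200$. Moreover $\mathbb E(M^2+S^2)=\mathbb Eg_*(x)^2\le2$. So with probability at least $1/2400$, both $S^2\ge1/4800$ and $M^2+S^2\le4800$. On this compact set of parameters, the variance of $\mathrm{sigmoid}(N(M,S^2))$ has a positive minimum. ∎

Let $K_R(x)$ be the KL divergence from the posterior predictive distribution of $\tau$ new labels at $x$ to the model's joint prediction. This is the excess joint log loss.

**Theorem 4.** [formal] *Take the networks of Theorem 1, or those of Theorem 2 with identical architectures. Train with log loss. Suppose the base is frozen and fitted whenever both labels have appeared at every $x_i$. Let $\eta_R$ be a measurable choice of global minimizers, for any weight decays $\lambda_R>0$, possibly chosen from the data. Fix $\tau\ge2$. If $\mathbb EK_R(x_i)\to0$ for all $i$, then every $x$ in the affine hull satisfies*
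$$\liminf_{R\to\infty}\mathbb EK_R(x)\ge2\tau V(x)-\ln(\tau+1).$$

*Proof.* Pass to a subsequence that attains the limit inferior and along which $K_R(x_i)\to0$ almost surely.

By the strong law, both labels eventually appear at each $x_i$, and $\mu_\zeta(x_i)\to g_*(x_i)$. The infinite label sequence determines the values $g_*(x_i)$ and is independent of $z_*$ given them. By martingale convergence, the posterior predictives at $x$ and at each $x_i$ converge to those given $\mathcal G$. Fix an outcome on which all these statements hold.

As in Corollary 1(a), eventually $|\eta_R|$ is at most the norm of any parameters that fit. Such parameters exist in both settings. Take a subsequence attaining $\liminf K_R(x)$. Refine it so that $\eta_R\to\eta$ and $\mathrm{sigmoid}(\mu_\zeta(x))\to q\in[0,1]$.

At $x_i$, the limiting posterior predictive is a product measure. By Pinsker's inequality, so is the model's limiting prediction. The covariance of its first two labels is
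$$\mathrm{Var}_z\,\mathrm{sigmoid}\big(g_*(x_i)+\sigma_\eta(x_i,z)\big),$$
which must therefore vanish. So $\eta$ fits, and it has least norm among fits. Theorem 1 or Theorem 2 gives $\sigma_\eta(x,\cdot)\equiv0$. The model's prediction at $x$ thus converges to $\mathrm{Bernoulli}(q)^{\otimes\tau}$.

Let $p$ have the law of $p_*(x)$ given $\mathcal G$, and let $P_\infty$ be the corresponding law of $\tau$ labels. Write $\mathsf h$ for binary entropy. Lower semicontinuity of KL divergence gives
$$\liminf K_R(x)\ge\mathrm{KL}\big(P_\infty\,\|\,\mathrm{Bernoulli}(q)^{\otimes\tau}\big)\ge\tau\,\mathsf h(\mathbb Ep)-\mathrm{Ent}(P_\infty).$$

The number of ones is sufficient for $p$ and takes $\tau+1$ values, so $\mathrm{Ent}(P_\infty)\le\tau\,\mathbb E\,\mathsf h(p)+\ln(\tau+1)$. Since $\mathsf h''\le-4$, we have $\mathsf h(\mathbb Ep)-\mathbb E\,\mathsf h(p)\ge2\,\mathrm{Var}(p)$. Hence, almost surely,
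$$\liminf K_R(x)\ge2\tau\,\mathrm{Var}(p_*(x)\mid\mathcal G)-\ln(\tau+1).$$
Fatou's lemma completes the proof. ∎

## Appendix E. Priors linear in the index

**Proof of Theorem 5.** Let $\Pi_\psi$ be the orthogonal projection onto the span of $\psi(x_1),\dots,\psi(x_k)$. In the learnable network, multiply the first-layer index weights on the right by $\Pi_\psi$. Multiply the output weights and output bias on the left by $\Pi_\psi$.

The new network computes $\sigma^L_\eta(x,\Pi_\psi z)$. It still fits, because $\psi(x_i)^\top\Pi_\psi z=\psi(x_i)^\top z$. Its norm is strictly smaller unless no parameter has changed. By minimality, $\sigma_\eta^L(x,z)$ is therefore a function of $x$ and $\Pi_\psi z$ alone.

The law of total variance gives
$$\mathrm{sd}_\eta(x)^2\ge\mathbb E\,\mathrm{Var}\big(\sigma_\eta(x,z)\mid\Pi_\psi z\big)=|(I-\Pi_\psi)\psi(x)|^2 .$$
The right side is the variance of $\psi(x)^\top z$ given $\psi(x_1)^\top z,\dots,\psi(x_k)^\top z$. ∎
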